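\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rms}{rms}

\title{Quantum speedups for stochastic optimization\\ without convexity or smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

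\begin{abstract}
We study the optimization of an arbitrary Lipschitz function on $\R^d$ through a quantum stochastic gradient oracle with second moment at most $L^2$. Given a bound $\Delta\ge\delta\epsilon$ on the initial suboptimality, our algorithm finds a $(\delta,\epsilon)$-Goldstein stationary point with probability $2/3$ using $\tO(\sqrt d\,L\Delta/(\delta\epsilon^2))$ queries. We prove that the better of this rate and the classical rate $O(L^2\Delta/(\delta\epsilon^3))$ is optimal up to logarithms when $\Delta=O(L\delta)$, $\epsilon$ is small, and $d$ is at least a constant times $\log(L/\epsilon)$. For a convex function with a minimizer of norm at most $R$, the same method finds an $\epsilon$-optimal point with $\tO(\sqrt d\,LR/\epsilon)$ queries. For $d\le(LR/\epsilon)^2$ this matches the lower bound of Sidford and Zhang. The algorithm is a form of Hamiltonian Monte Carlo whose momenta are refreshed on a dyadic schedule. Its trajectory depends only on noisy sums of gradients, and can be sampled with far fewer quantum queries than it has steps.
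\end{abstract}

\tableofcontents

\section{Introduction}

Many objectives in machine learning are neither convex nor smooth, and are accessed only through stochastic gradients. The standard goal for such functions is a \emph{Goldstein stationary point}: a point whose $\delta$-neighborhood contains gradients that average to a vector of norm at most $\epsilon$~\cite{Gol,ZLJSJ}. Classically, $O(\delta^{-1}\epsilon^{-3})$ queries suffice~\cite{CMO}. In high dimension this cannot be improved, even with exact gradients~\cite{Kor}.

Sidford and Zhang~\cite{SZ} showed that quantum access to stochastic gradients helps when the dimension $d$ is moderate. They obtained $\tO(\min\{d^{5/8}\epsilon^{-3/2},d^{3/2}\epsilon^{-1}\})$ queries for convex functions and $\tO(d^{1/2}\epsilon^{-3})$ for smooth non-convex functions. They also proved a lower bound of $\Omega(\min\{d^{1/2}\epsilon^{-1},\epsilon^{-2}\})$ in the convex case, and asked for the optimal rates in both settings. Marsden, O'Carroll, Sidford and Zhang~\cite{MOSZ} later reached $\tO(d/\epsilon)$ for convex functions.

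These algorithms run a classical method and estimate each gradient with a quantum subroutine, so they make at least one query per iteration. They rely on convexity or smoothness to keep the number of iterations small. We ask: \emph{how large is the quantum speedup when neither property is available?}

We show that Lipschitz continuity is enough. The classical bound can be read as $1/(\delta\epsilon)$ units of progress, each costing the $\epsilon^{-2}$ samples needed to estimate one mean. We reduce the cost per unit to $\tO(\sqrt d/\epsilon)$, the cost of one quantum mean estimation~\cite{CHJ}, although a unit consists of about $\epsilon^{-2}$ adaptive steps. We also prove that the resulting dependence on $d$ and $\epsilon$ is optimal up to logarithms once $d$ is at least logarithmic in $1/\epsilon$. The optimal convex rate follows as a special case.

\paragraph{General notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\B_r(x)$ for the closed ball of radius $r$ around $x$, and $f^*=\inf f$. For a random vector $X$, let $\rms(X)=(\E\|X\|^2)^{1/2}$. The Clarke subdifferential $\partial f(y)$ of a Lipschitz function is the convex hull of all limits of gradients at points tending to $y$. A point $x$ is \emph{$(\delta,\epsilon)$-stationary} if the convex hull of $\bigcup_{y\in\B_\delta(x)}\partial f(y)$ contains a vector of norm at most $\epsilon$. The notation $\tO$ hides polylogarithmic factors in the problem parameters.

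\subsection{The quantum oracle}

We use the oracle of~\cite{SZ}, and require it to be unbiased only almost everywhere.

\begin{definition}[Quantum stochastic gradient oracle (QSGO)]
An \emph{$L$-bounded QSGO} for a Lipschitz function $f\colon\R^d\to\R$ is a measurable family of unitaries $O_x$, $x\in\R^d$, on a space $\cG$ consisting of a gradient register and a garbage register. Let $g(x)$ be the result of measuring the gradient register of $O_x\ket0$, and let $\bar g(x)=\E g(x)$. We require $\E\|g(x)\|^2\le L^2$ for every $x$, and $\bar g(x)=\nabla f(x)$ for almost every $x$.
\end{definition}

A query applies $O_x$ or $O_x^{-1}$, where $x$ is determined by other registers and may be in superposition. Nothing is assumed about the garbage. As in~\cite{SZ}, registers may hold real numbers and only queries are counted. We make no claim about running time.

\subsection{Results}

\begin{problem}[Quantum stochastic Lipschitz optimization]\label{prob:main}
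Given $\delta>0$, $0<\epsilon\le L$, and an $L$-bounded QSGO for a Lipschitz function $f\colon\R^d\to\R$ with $f(0)-f^*\le\Delta$, output a $(\delta,\epsilon)$-stationary point with probability at least $2/3$.
\end{problem}

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper-inf}
Problem~\ref{prob:main} can be solved with
\[
\tO\left(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\frac{\sqrt d\,L}{\epsilon}\right)\quad\text{queries.}
\]
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
For a sufficiently large constant $C$, if $C\delta\epsilon\le\Delta\le L\delta$ and $d\ge C\log(L/\epsilon)$, then Problem~\ref{prob:main} requires
\[
\Omega\left(\frac{\Delta}{\delta\epsilon}\min\Big\{\frac{\sqrt d\,L}{\epsilon},\frac{L^2}{\epsilon^2}\Big\}\right)\quad\text{queries.}
\]
\end{theorem}

The second term of the minimum is attained classically, so in this regime the query complexity is determined up to logarithms. For $\Delta>L\delta$ our bounds differ by a further factor $\Delta/(L\delta)$, which involves neither $d$ nor $\epsilon$. In particular, for fixed $L,\Delta,\delta$, small $\epsilon$, and all $d\ge C\log(L/\epsilon)$, the complexity is
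\[
\widetilde\Theta\big(\min\{\sqrt d\,\epsilon^{-2},\ \epsilon^{-3}\}\big).
\]

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Setting & Queries & Output & Method\\ \hline\hline
Lipschitz & $\delta^{-1}\epsilon^{-3}$ & $(\delta,\epsilon)$-stationary & Classical~\cite{CMO}\\
Lipschitz & $d^{1/2}\delta^{-1}\epsilon^{-2}$ & $(\delta,\epsilon)$-stationary & \textbf{Theorem~\ref{thm:upper}}\\ \hline
Convex & $\epsilon^{-2}$ & $\epsilon$-optimal & Classical SGD\\
Convex & $\min\{d^{5/8}\epsilon^{-3/2},d^{3/2}\epsilon^{-1}\}$ & $\epsilon$-optimal & Quantum~\cite{SZ}\\
Convex & $d\,\epsilon^{-1}$ & $\epsilon$-optimal & Quantum~\cite{MOSZ}\\
Convex & $d^{1/2}\epsilon^{-1}$ & $\epsilon$-optimal & \textbf{Corollary~\ref{cor:convex}}\\ \hline
Lipschitz Hessian & $\epsilon^{-7/2}$ & $\|\nabla f\|\le\epsilon$ & Classical~\cite{CMO}\\
Lipschitz Hessian & $d^{1/2}\epsilon^{-5/2}$ & $\|\nabla f\|\le\epsilon$ & \textbf{Corollary~\ref{cor:hessian}}\\ \hline
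\end{tabular}
\caption{Query bounds for $L$-bounded oracles, without logarithmic factors. Here $\delta,\epsilon\le1$, and all parameters other than $d,\delta,\epsilon$ are set to $1$.}
\label{tab:results}
\end{table}

\paragraph{Structured objectives.}
Our algorithm returns a certificate that is stronger than stationarity, and the other new rates in Table~\ref{tab:results} follow from it in a few lines. All our bounds depend on the second moment $L^2$. The bound of~\cite{MOSZ} and the non-convex bounds of~\cite{SZ} depend on the variance instead, and can be better when the noise is very small.

\paragraph{Techniques.}
Suppose a method adds its gradients into accumulators, and reads each accumulator once, under Gaussian noise. We show that it can be simulated at a cost proportional to the weights given to the gradients, so one step may cost a small fraction of a query. Arranging the accumulators in a binary tree makes every running sum available cheaply.

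The difficulty is that tree noise is reused over many steps. It therefore correlates with later gradients, and the usual regret analysis breaks down for non-smooth functions. We resolve this through the choice of weights. If level $j$ of a tree of height $J$ gets weight $J-j$, the noisy method is \emph{exactly} a Hamiltonian system with $J+1$ momenta, the $j$th of which is resampled every $2^j$ steps. Such a system preserves volume. This limits the total energy that the noise can inject, however it correlates with the gradients.

\subsection{Additional related work}

\paragraph{Quantum optimization.}
The closest result for Goldstein stationarity is due to Liu, Guan, He and Lui~\cite{LGHL}, who use $\tO(d^{3/2}\delta^{-1}\epsilon^{-7/3})$ queries to a stochastic function-value oracle. Luo et al.~\cite{LLAZL} study quantum stochastic optimization with heavy-tailed noise. Quantum Hamiltonian descent~\cite{LHLW,CHW} optimizes by simulating a Schr\"odinger equation, whereas our dynamics are classical. The lower bounds of~\cite{GKNS,ZL} rule out speedups in high dimension.

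\paragraph{Quantum tools.}
Reading a vector from phases goes back to Jordan~\cite{Jor}, and was applied to means in~\cite{CHJ}. Fractional queries were converted to ordinary ones in~\cite{CGMSY,LMRSS}. We use the catalyst method of Belovs, Jeffery and Yolcu~\cite{BY,BJY}, applied to a variant of the mean-estimation unitary of Kothari and O'Donnell~\cite{KO}. Our lower bound combines a hidden descending path, as in~\cite{Vav,BM}, with the hybrid method~\cite{BBBV} and a counting argument for low-degree states~\cite{FGGS}.

\paragraph{Classical tools.}
Tree aggregation comes from differential privacy~\cite{DNPR,CSS}, and has been used in private optimization~\cite{KMSTTX}, including for Goldstein stationarity~\cite{ZTC}. Momentum resampling comes from Hamiltonian Monte Carlo~\cite{DKPR,Hor}, and our use of volume preservation follows Jarzynski's argument~\cite{Jar}. Exponentially distributed step sizes for non-smooth functions are due to Zhang and Cutkosky~\cite{ZC}. The link between tree aggregation and momentum resampling (Lemma~\ref{lem:hidden}) is, to our knowledge, new.

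\subsection{Paper organization}

Section~\ref{sec:sim} proves the simulation theorem, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:cons} derives the consequences for structured objectives, along with a classical by-product for private optimization. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} lists open questions.

\section{Quantum simulation of noisy gradient sums}\label{sec:sim}

\begin{definition}[Gaussian sum protocol]\label{def:protocol}
A \emph{Gaussian sum protocol} has steps $t=0,\dots,n-1$ and finitely many accumulators $b$. Each accumulator has a fixed release time $r_b$ and fixed real weights $w_{t,b}$, with $w_{t,b}=0$ for $t\ge r_b$. Its value is
\[
y_b=z_b+\sum_t w_{t,b}\,\bar g(q_t),\qquad z_b\sim\cN(0,I_d)\text{ independently}.
\]
The point $q_t$ is a measurable function of an independent random seed and of the values $y_b$ with $r_b\le t$. The \emph{weight} of the protocol is $W=\sum_t\|w_t\|$, where $w_t=(w_{t,b})_b$.
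\end{definition}

\begin{theorem}\label{thm:sim}
For every Gaussian sum protocol, every value of its seed and every $\beta\in(0,1)$, the law of $(y_b)_b$ can be sampled within total variation distance $\beta$ using $2\lceil 8LW/\beta^2\rceil$ queries to an $L$-bounded QSGO.
\end{theorem}

The bound does not depend on the number of steps. Its proof uses the following gadget, which produces a phase close to $e^{i\mu}$ from a mean $\mu$, with the help of a short vector $v$ that is returned unchanged.

\begin{lemma}\label{lem:gadget}
Let $O$ be a unitary and $Y$ a self-adjoint operator on $\cG$ with $\|YO\ket0\|<\infty$. For $\sigma>0$ put
\[
A=O^{-1}YO/\sigma,\qquad C=(I+iA)(I-iA)^{-1},\qquad \mu=\langle0|O^{-1}YO\ket0,\qquad \omega=\frac{1+i\mu/2}{1-i\mu/2}.
\]
Let $c=\sqrt{\sigma/2}$, and let $R$ be the reflection of $\mathbb C\oplus\cG$ that fixes $1\oplus c\ket0$ and negates its orthogonal complement. Then $v=\frac c2(1+\omega)(I-iA)\ket0$ satisfies
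\[
R(1\oplus Cv)=\omega\oplus v,\qquad \|v\|^2\le\frac12\Big(\sigma+\frac{\|YO\ket0\|^2}{\sigma}\Big).
\]
Moreover, $|\omega-e^{i\mu}|\le|\mu|^3/12$.
\end{lemma}

\begin{proof}
We have $Cv=\frac c2(1+\omega)(I+iA)\ket0$. The sum of $\omega\oplus v$ and $1\oplus Cv$ is therefore $(1+\omega)(1\oplus c\ket0)$, which $R$ fixes. Their difference is $(\omega-1)\oplus(-ic(1+\omega)A\ket0)$. Its inner product with $1\oplus c\ket0$ is $\omega-1-i(1+\omega)\mu/2=0$, so $R$ negates it. Hence $R$ exchanges the two vectors. The norm bound follows from $|\omega|=1$ and $\|(I-iA)\ket0\|^2=1+\|A\ket0\|^2$. Finally, $\omega=e^{2i\arctan(\mu/2)}$ and $|x-\arctan x|\le|x|^3/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Discard steps with $w_t=0$. Put $\sigma_t=L\|w_t\|/2$, $\zeta=\sum_t\sigma_t^3$ and $K=\lceil8LW/\beta^2\rceil$. Replacing each step by $m$ copies with weights $w_t/m$ preserves $W$ and the law of the accumulators, and divides $\zeta$ by $m^2$. We may thus assume $\sqrt K\zeta\le\beta/2$.

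\emph{The ideal evolution.}
Let $\cH$ be the space of square-integrable functions of $(y_b)_b$. Let $\Psi_0=\prod_b\varphi(y_b)$, where $\varphi^2$ is the standard Gaussian density. Obtain $\Psi_{t+1}$ from $\Psi_t$ by translating each $y_b$ by $w_{t,b}\bar g(q_t)$. This is unitary, since $q_t$ depends only on the released coordinates ($r_b\le t$), which do not move. The density $|\Psi_n|^2$ is the desired law.

At step $t$, Fourier transform the unreleased coordinates, and call the new variables $p_b$. In this representation the translation multiplies by $e^{i\mu_t}$, where
\[
\mu_t=\ip{\bar g(q_t)}{P_t},\qquad P_t=-\sum_b w_{t,b}\,p_b .
\]
For fixed released coordinates, $\Psi_t$ is proportional to a product of translates of $\varphi$. Hence, under $\Psi_t$, the $p_b$ are independent $\cN(0,I/4)$ vectors, independent of $q_t$. In particular $P_t\sim\cN(0,\|w_t\|^2I/4)$ is independent of $q_t$.

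\emph{One step.}
For each value of the variables in this representation, apply Lemma~\ref{lem:gadget} with $O=O_{q_t}$, $\sigma=\sigma_t$ and $Y=\ip{g}{P_t}$, where $g$ is the gradient register. This defines a unitary $C_t$ on $\cH\otimes\cG$, an oracle-independent reflection $R_t$ on $\cH\oplus(\cH\otimes\cG)$, and a vector $V_t=\Psi_t\cdot v$, such that
\[
R_t(\Psi_t\oplus C_tV_t)=\omega_t\Psi_t\oplus V_t .
\]
By independence, $\E\ip{g(q_t)}{P_t}^2\le\sigma_t^2$, so $\|V_t\|^2\le\sigma_t$. Given $q_t$, the variable $\mu_t$ is a centered Gaussian of variance at most $\sigma_t^2$. Therefore
\[
\|\omega_t\Psi_t-\Psi_{t+1}\|\le(\E\mu_t^6)^{1/2}/12\le\sigma_t^3 .
\]

\emph{All steps with two queries.}
On $\cH\oplus\bigoplus_t(\cH\otimes\cG)$ define
\[
S=R_{n-1}\cdots R_0\,(I\oplus C_0\oplus\dots\oplus C_{n-1}),
\]
where $R_t$ acts on $\cH$ and the summand labeled $t$. Each $C_t$ consists of $O_{q_t}$, an oracle-independent phase, and $O_{q_t}^{-1}$. We can control the query point and the phase on the label of the summand, using the trivial phase wherever the identity is wanted. So $S$ costs two queries, even when it acts on only part of a larger direct sum. With $V=\bigoplus_tV_t$, the triangle inequality gives
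\[
\|S(\Psi_0\oplus V)-\Psi_n\oplus V\|\le\zeta,\qquad \|V\|^2\le LW/2 .
\]

\emph{Removing $V$.}
Take $K$ copies of $\cH$ and one copy of $\bigoplus_t(\cH\otimes\cG)$. The algorithm starts from the unit vector $K^{-1/2}(\Psi_0\oplus\dots\oplus\Psi_0\oplus0)$. For $k=1,\dots,K$ it applies $S$ to the $k$th copy of $\cH$ and the last summand.

If the last summand started as $K^{-1/2}V$, each application would replace one $\Psi_0$ by $\Psi_n$ and restore that summand, with error at most $\zeta/\sqrt K$. The actual final state is therefore within
\[
\sqrt K\zeta+2\|V\|/\sqrt K\le\beta
\]
of $K^{-1/2}(\Psi_n\oplus\dots\oplus\Psi_n\oplus0)$. Measuring $(y_b)_b$ completes the proof.
\end{proof}

\section{Dyadic momentum descent}\label{sec:alg}

In this section we prove Theorem~\ref{thm:upper-inf}, in the following stronger form.

\begin{definition}\label{def:cert}
A \emph{$(\delta,\epsilon)$-certificate} for $f$ consists of a center $c$ and points $p_1,\dots,p_N$ at which $f$ is differentiable, such that
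\[
\max_i\|p_i-c\|\le\delta,\qquad
\Big\|\frac1N\sum_i\nabla f(p_i)\Big\|\le\epsilon,\qquad
\Big|\frac1N\sum_i\ip{\nabla f(p_i)}{p_i-c}\Big|\le\epsilon\delta .
\]
\end{definition}

The first two conditions make $c$ a $(\delta,\epsilon)$-stationary point. The third is used for convex functions.

\begin{theorem}[Formal version of Theorem~\ref{thm:upper-inf}]\label{thm:upper}
In the setting of Problem~\ref{prob:main}, for any $\beta\in(0,1/2]$, a $(\delta,\epsilon)$-certificate can be found with probability at least $1-\beta$ using
\[
O\left(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\frac{\sqrt d\,L}{\epsilon}\cdot\beta^{-5}\log^{11/2}\frac{L}{\beta\epsilon}\right)\quad\text{queries.}
\]
\end{theorem}

The quantum algorithm applies Theorem~\ref{thm:sim} to the classical process in Algorithm~\ref{alg:dmd}. The process has $M$ \emph{epochs} of $N=2^J$ steps, so $n=MN$ steps in total. We write $H=J+1$. For $0\le j\le J$ and $0\le k<n/2^j$, the \emph{block} $(j,k)$ and its gradient sum are
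\[
I_{j,k}=\{k2^j,\dots,(k+1)2^j-1\},\qquad G_{j,k}=\sum_{t\in I_{j,k}}g_t .
\]
Step $t$ lies in one block of each level $j$, with index $k_j(t)=\lfloor t/2^j\rfloor$.

\begin{algorithm}[ht]
\caption{Dyadic momentum descent}\label{alg:dmd}
\DontPrintSemicolon
\KwIn{gradient scale $\gamma$, length scale $D$, integers $J,M\ge1$}
Set $\eta=D/(\gamma N^2)$ and $s=D/(N\sqrt d)$, and draw $x_0\sim\cN(0,s^2I)$\;
\For{$t=0,\dots,n-1$}{
 \ForEach{block $(j,k)$ that starts at $t$}{
  Draw $z_{j,k}\sim\cN(0,s^2I)$\;
  $y_{j,k}\leftarrow z_{j,k}-\eta(J-j)G_{j,k-1}$ if $k$ is odd, and $y_{j,k}\leftarrow z_{j,k}$ otherwise\;
 }
 $u_t\leftarrow\sum_{j=0}^Jy_{j,k_j(t)}$\;
 $x_{t+1}\leftarrow x_t+\theta_tu_t$, where $\theta_t$ is exponential with mean $1$\;
 $g_t\leftarrow\hat g(x_{t+1},\omega_t)$\;
}
\Return $c=x_{kN}$ and the points $(x_{t+1})_{t\in I_{J,k}}$, for a uniformly random epoch $k$\;
\end{algorithm}

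Here the $\omega_t$ are independent seeds, and $\hat g$ is any measurable estimator with $\E\|\hat g(x,\omega)\|^2\le L^2$ everywhere and $\E\hat g(x,\omega)=\nabla f(x)$ almost everywhere. The quantum algorithm uses $\hat g=\bar g$. Throughout the analysis we assume
\begin{equation}\label{eq:params}
\gamma\le L,\qquad N\ge HL^2/\gamma^2,\qquad M\ge\max\{H,\Delta/(\gamma D)\},
\end{equation}
and we use the identities $s\sqrt d=\eta\gamma N=D/N$.

\subsection{The hidden Hamiltonian system}

Attach to each block $b$ a \emph{momentum} $\xi_b$, initially equal to $z_b$. At the end of step $t$, subtract $\eta g_t$ from the momenta of the $H$ blocks containing $t$. The final value of $\xi_b$ is $e_b=z_b-\eta G_b$. The algorithm never observes these vectors.

\begin{lemma}\label{lem:hidden}
At the start of step $t$ we have $u_t=\sum_{j=0}^J\xi_{j,k_j(t)}$. For fixed step sizes and seeds, the map from $(x_0,(z_b)_b)$ to the state $(x_t,(\xi_b)_b)$ after $t$ steps is a bijection that preserves Lebesgue measure.
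\end{lemma}

\begin{proof}
By the binary expansion of $t$, the steps of $I_{j,k_j(t)}$ that precede $t$ form the disjoint union of the blocks $I_{i,k_i(t)-1}$ with $i<j$ and $k_i(t)$ odd. Each level $i$ occurs for $J-i$ values of $j$. Thus
\[
\sum_j\xi_{j,k_j(t)}=\sum_jz_{j,k_j(t)}-\eta\sum_{i<J:\ k_i(t)\text{ odd}}(J-i)\,G_{i,k_i(t)-1}=u_t .
\]
Each step therefore translates the position by a function of the momenta, and then translates the momenta by a measurable function of the position. Both maps are invertible, and both preserve measure by Fubini's theorem.
\end{proof}

In particular each $x_t$ has a density. Almost surely, $f$ is differentiable and $\hat g$ is unbiased at every iterate.

The next lemma is the main estimate. It bounds a typical block sum by $O(\gamma N)$, whereas the trivial bound for an epoch is $LN$.

\begin{lemma}\label{lem:blocks}
For each level $j$, if $k$ is an independent uniform block index, then $\rms(G_{j,k})\le6\gamma N$.
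\end{lemma}

\begin{proof}
Define $a_b=\E\|e_b\|^2/(ds^2)$ and $a_*=\E\|x_n\|^2/(ds^2)$. We bound $\sum_b(a_b-1)$ from above using energy, and $\sum_b\ln a_b$ from below using volume.

\emph{Energy.}
For a Lipschitz function $\phi$ and an exponential variable $\theta$ of mean $1$, integration by parts gives $\E\phi(\theta)-\phi(0)=\E\phi'(\theta)$. Taking $\phi(\theta)=f(x_t+\theta u_t)$ yields
\[
\E f(x_{t+1})-\E f(x_t)=\E\ip{g_t}{u_t}.
\]
By Lemma~\ref{lem:hidden}, step $t$ changes $\sum_b\|\xi_b\|^2$ by $-2\eta\ip{g_t}{u_t}+H\eta^2\|g_t\|^2$. Since $f$ is $L$-Lipschitz, $\E f(x_0)-f^*\le\Delta+Ls\sqrt d$. Summing over $t$, dividing by $ds^2$ and using~\eqref{eq:params}, we get
\begin{equation}\label{eq:energy}
\sum_b(a_b-1)\le\frac{2\Delta}{\gamma D}+\frac{2L}{\gamma N}+\frac{MHL^2}{\gamma^2N}\le4M .
\end{equation}

\emph{Volume.}
Let $\pi$ be the density of the initial state $X=(x_0,(z_b)_b)$, and let $X'=(x_n,(e_b)_b)$ be the final state. Let $\pi'$ be the product of the densities of $\cN(0,a_*s^2I)$ and $\cN(0,a_bs^2I)$. Conditioning on the step sizes and seeds, Lemma~\ref{lem:hidden} gives $\E[\pi'(X')/\pi(X)]=\int\pi'=1$. By Jensen's inequality,
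\begin{equation}\label{eq:volume}
0\ge\E\ln\frac{\pi'(X')}{\pi(X)}=-\frac d2\Big(\ln a_*+\sum_b\ln a_b\Big).
\end{equation}
A crude bound on $a_*$ suffices. At all times $\rms(\xi_b)\le s\sqrt d+\eta NL=s\sqrt d(1+L/\gamma)$. Hence
\[
\sqrt{a_*}\le1+\sqrt2\,nH(1+L/\gamma)\le4MN^2,
\]
and so $\ln a_*\le2\ln M+4H\ln2\le4M$.

\emph{Combining the bounds.}
From~\eqref{eq:energy} and~\eqref{eq:volume},
\[
\sum_b(a_b-1-\ln a_b)\le8M .
\]
Each term is nonnegative, and is at least $a_b/2-\ln2$. Keep only the blocks of level $j$. There are at least $M$ of them, so their average value of $a_b$ is at most $2(8+\ln2)<18$. Since $\eta G_b=z_b-e_b$, we obtain $\rms(\eta G_{j,k})\le(1+\sqrt{18})s\sqrt d\le6\eta\gamma N$.
\end{proof}

\subsection{Query complexity}

\begin{proposition}\label{prop:classical}
Under~\eqref{eq:params}, for the output of Algorithm~\ref{alg:dmd}, the three quantities in Definition~\ref{def:cert} have expectations at most $3H^2D$, $7\gamma$ and $30H^3\gamma D$, respectively.
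\end{proposition}

\begin{proof}
Let $t$ be a uniform step of the output epoch, so that $t$ is uniform among all steps. By Lemma~\ref{lem:blocks} and the definition of $u_t$,
\[
\rms(u_t)\le Hs\sqrt d+\sum_{j<J}6(J-j)s\sqrt d\le3H^2D/N .
\]
The path traced during the output epoch has expected length $N\,\E\|u_t\|\le3H^2D$. This proves the first bound.

Write $\nabla_\tau=\nabla f(x_{\tau+1})$. The differences $g_\tau-\nabla_\tau$ are martingale differences. Their sum over any fixed interval of at most $N$ steps has root mean square at most $L\sqrt N\le\gamma N$. With Lemma~\ref{lem:blocks} at level $J$, this proves the second bound.

For the third, let $T_t$ be the sum of $\nabla_\tau$ over the steps $\tau\ge t$ of the epoch containing $t$. The corresponding sum of the $g_\tau$ is
\[
G_{J,k_J(t)}-\sum_{j<J:\ k_j(t)\text{ odd}}G_{j,k_j(t)-1},
\]
so $\rms(T_t)\le7H\gamma N$. Exchanging the order of summation gives
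\[
\sum_{\tau\in I_{J,k}}\ip{\nabla_\tau}{x_{\tau+1}-c}=\sum_{\tau\in I_{J,k}}\ip{\theta_\tau u_\tau}{T_\tau}.
\]
By Cauchy--Schwarz, the third expectation is at most $\sqrt2\rms(u_t)\rms(T_t)\le30H^3\gamma D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $J$ be the least positive integer with $2^J\ge(J+1)^3(28L/(\beta\epsilon))^2$, so that $H=O(\log(L/(\beta\epsilon)))$. Set
\[
\gamma=\frac{\beta\epsilon}{28H},\qquad D=\frac{\beta\delta}{12H^2},\qquad M=\Big\lceil\max\Big\{H,\frac{\Delta}{\gamma D}\Big\}\Big\rceil .
\]
Then~\eqref{eq:params} holds. By Proposition~\ref{prop:classical} and Markov's inequality, each of the three conditions of a certificate fails with probability at most $\beta/4$.

With $\hat g=\bar g$, Algorithm~\ref{alg:dmd} is a Gaussian sum protocol. Its seed consists of $x_0$, the step sizes and the output epoch. Its accumulators are the vectors $y_{j,k}/s$, released at times $k2^j$, and its points are $q_t=x_{t+1}$. Each gradient enters at most one accumulator per level, so
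\begin{equation}\label{eq:weight}
\|w_t\|\le\frac\eta sH^{3/2}=\frac{\sqrt d\,H^{3/2}}{\gamma N},\qquad W\le\frac{M\sqrt d\,H^{3/2}}{\gamma}.
\end{equation}
The output is a function of the seed and the accumulators. Apply Theorem~\ref{thm:sim} with error $\beta/4$. Since $M=O(\beta^{-2}H^3(1+\Delta/(\delta\epsilon)))$, the query bound follows.
\end{proof}

Running Algorithm~\ref{alg:dmd} classically, with one sampled gradient per step, takes $\tO((1+\Delta/(\delta\epsilon))L^2/\epsilon^2)$ queries. This recovers the rate of~\cite{CMO} up to logarithms.

\section{Consequences}\label{sec:cons}

\subsection{Convex and second-order smooth functions}

\begin{corollary}\label{cor:convex}
Let $f$ be convex with a minimizer $x^*$ of norm at most $R$, and let $0<\epsilon\le LR/2$. With $\tO(\sqrt d\,LR/\epsilon)$ queries to an $L$-bounded QSGO, one can find $x$ with $f(x)\le f^*+\epsilon$ with probability at least $2/3$.
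\end{corollary}

\begin{proof}
Let $\lambda=\epsilon/(5R)$ and $F(x)=f(x)-f^*+\lambda\|x\|$. One query implements a $2L$-bounded QSGO for $F$. We have $F(x)\ge\lambda\|x\|$, $F(x^*)\le\lambda R$ and $F(0)\le LR$.

Suppose we hold a point where $F\le\Delta$, with $\Delta\ge\epsilon$. Starting from it, use Theorem~\ref{thm:upper} to find a $(\delta,\lambda/4)$-certificate for $F$ with $\delta=\Delta/(4\lambda)$. Let $\bar p$ be the average of its points. By convexity and $\|c\|\le\|\bar p\|+\delta$,
\[
F(\bar p)-F(x^*)\le\frac1N\sum_i\ip{\nabla F(p_i)}{p_i-x^*}
\le\frac\lambda4\big(\delta+\|c-x^*\|\big)
\le\frac\Delta8+\frac{F(\bar p)}4+\frac{\lambda R}4 .
\]
Hence $F(\bar p)\le\Delta/6+5\lambda R/3\le\Delta/2$.

Repeat this $m=\lceil\log_2(LR/\epsilon)\rceil$ times with $\beta=1/(3m)$. In every round $\Delta/(\delta\cdot\lambda/4)=16$, so each round costs $\tO(\sqrt d\,L/\lambda)$ queries.
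\end{proof}

Together with SGD and the lower bound of~\cite{SZ}, this shows that quantum stochastic convex optimization has query complexity $\widetilde\Theta(\min\{\sqrt d\,LR/\epsilon,(LR/\epsilon)^2\})$.

\begin{corollary}\label{cor:hessian}
In the setting of Problem~\ref{prob:main}, suppose $\nabla^2f$ is $\ell_2$-Lipschitz in operator norm. Then a point with $\|\nabla f(x)\|\le\epsilon$ can be found with probability at least $2/3$ using $\tO((1+\Delta\sqrt{\ell_2}\,\epsilon^{-3/2})\sqrt d\,L/\epsilon)$ queries.
\end{corollary}

\begin{proof}
Find a $(\delta,\epsilon/2)$-certificate with $\delta=\sqrt{\epsilon/\ell_2}$, and output the average $\bar p$ of its points. Expand each $\nabla f(p_i)$ around $\bar p$. The linear terms average to zero, so
\[
\Big\|\nabla f(\bar p)-\frac1N\sum_i\nabla f(p_i)\Big\|\le\frac{\ell_2}{2N}\sum_i\|p_i-\bar p\|^2\le\frac{\ell_2\delta^2}2=\frac\epsilon2. \qedhere
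\]
\end{proof}

\subsection{A classical by-product}

The quantum cost of a protocol is governed by the sum of the $\|w_t\|$. Its privacy loss, when each step uses a new data point, is governed by their maximum. We use $\varrho$-zero-concentrated differential privacy (zCDP)~\cite{BS}. Adding $\cN(0,I)$ to a statistic of Euclidean sensitivity $\kappa$ is $(\kappa^2/2)$-zCDP, and for each pair of neighboring data sets these bounds add under adaptive composition.

\begin{corollary}
Suppose that the estimator $\hat g$ also satisfies $\|\hat g(x,\omega)\|\le L$ for all $x$ and all data points $\omega$. Then the guarantee of Corollary~\ref{cor:convex} is achieved by a classical $\varrho$-zCDP algorithm that uses $\tO((LR/\epsilon)^2+\sqrt d\,LR/(\epsilon\sqrt\varrho))$ independent data points and evaluates one gradient for each.
\end{corollary}

\begin{proof}
Use the reduction of Corollary~\ref{cor:convex}, running Algorithm~\ref{alg:dmd} on fresh data in each round. Choose $J$ large enough that, in addition, $N\ge2L\sqrt d\,H^{3/2}/(\gamma\sqrt\varrho)$. Proposition~\ref{prop:classical} still applies. Given the earlier releases, changing the data point of step $t$ changes the mean of accumulator $b$ by at most $2L|w_{t,b}|$. By~\eqref{eq:weight}, the total privacy loss is at most $2L^2\|w_t\|^2\le\varrho$.
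\end{proof}

Near-linear gradient complexity at this sample size was obtained for sufficiently smooth losses in~\cite{FKT}, and for non-smooth losses in a range of dimensions in~\cite{CJJLLST}.

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that, if $L\ge C\epsilon$, $\Delta\ge C\delta\epsilon$ and $d\ge C\log(L/\epsilon)$, every quantum algorithm for Problem~\ref{prob:main} makes
\[
\Omega\left(\min\Big\{\frac{\Delta}{\delta\epsilon},\frac L\epsilon\Big\}\cdot\min\Big\{\frac{\sqrt d\,L}{\epsilon},\frac{L^2}{\epsilon^2}\Big\}\right)
\]
queries in the worst case.
\end{theorem}

The hard function has a chain of $M$ steep-walled pits, each deeper than the last. Entering a pit requires knowing a hidden direction, which is revealed only by a weak slope in the previous pit. We first work with constant $\delta$ and $\epsilon$, and rescale at the end.

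\subsection{The hard function}

Write $z=(z_0,z_\perp)\in\R\times\R^{d-1}$, and let $e_0$ be the first basis vector. Fix two disjoint groups of $k$ coordinates of $z_\perp$. For $i=1,\dots,M+1$, let $v_i=s^{(i)}/\sqrt k$ with $s^{(i)}\in\{\pm1\}^k$, placed in the first group for odd $i$ and in the second for even $i$. Consecutive $v_i$ are thus orthogonal unit vectors.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|y\|\le1/4$ and to $0$ for $\|y\|\ge1/2$. For a unit vector $v$ let
\[
Q_v(y)=\tfrac12\|y\|^2-a\chi(y)\ip vy,\qquad\text{so that}\qquad\nabla Q_v(y)=y-B(y)v,
\]
where $B(y)=a(\chi(y)I+\nabla\chi(y)y^\top)$. Choose the absolute constant $a\in(0,1/100]$ so small that $\|B(y)\|\le1$ and $I/2\preceq\nabla^2Q_v\preceq2I$ everywhere. Then $Q_v$ is minimized at $av$, and $Q_v\ge-1$.

Put $r=a/8$ and $m_1=0$. For $1\le i\le M$ define
\[
c_i=100i\,e_0+2v_i,\qquad m_{i+1}=c_i+av_{i+1},\qquad
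\Omega_i=\operatorname{conv}\big(\B_{a/2}(m_i)\cup\B_1(c_i)\big).
\]
Let $D_i(z)$ be the distance from $z$ to $\Omega_i$. The walls $b_i$ and the convex pieces $p_i$ are
\begin{align*}
b_i(z)&=\frac{3\cdot10^4}{r}D_i(z)+\frac{5\cdot10^4M}{r}\max\{D_i(z)-r,0\},\\
p_i(z)&=-4\cdot10^4\,i+Q_{v_{i+1}}(z-c_i)+b_i(z),\qquad p_0(z)=\|z\| .
\end{align*}
Let $f_i=\min_{0\le j\le i}p_j$ and $f=f_M$. An index is \emph{active} at $z$ if it attains the minimum. Clearly $f(0)-f^*=O(M)$.

Since $\|c_i-m_i\|\le101$, every point with $D_i\le3r$ is within distance $103$ of both $m_i$ and $c_i$. We use two facts about the pieces, for $i\ge1$.
\begin{itemize}
\item[(A)] If $D_i(z)\ge2r$, then $p_i(z)>p_0(z)$. Indeed, $p_i(z)\ge10^4M-1+D_i(z)$, while $\|z\|\le100M+3+D_i(z)$.
\item[(B)] If $D_i(z)\le r$, then $p_i(z)<p_j(z)$ for all $j<i$. Indeed, $p_i(z)\le-4\cdot10^4i+36000$, while $p_j(z)\ge-4\cdot10^4(i-1)-1$.
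\end{itemize}
For $i\ge2$, every $z\in\Omega_i$ has $\ip{v_i}z\ge a/2$ and $\|z_\perp\|\le3$. By (A), such an index $i$ can be active only in
\[
Z_i=\{z:\ \|z_\perp\|\le4,\ \ip{v_i}z\ge a/4\}.
\]

\begin{lemma}\label{lem:geometry}
If $M\ge2$, every $(r/8,r/2)$-stationary point of $f$ lies in $Z_M$.
\end{lemma}

\begin{proof}
Let $z^*\notin Z_M$, and let $U$ be the open ball of radius $\kappa=r/4$ around $z^*$. We find $h\ne0$ such that $\ip gh\le-r\|h\|$ for every subgradient $g$ of an active piece at any point of $U$. Where $f$ is differentiable, its gradient is such a subgradient. The inequality then extends to limits and convex combinations, which proves the lemma.

We take $h=m_i-z^*$ for a suitable $i$, and use the following estimate.
\begin{itemize}
\item[($*$)] If $h=m_{i+1}-z^*$ and $\|h\|\ge a/2$, then $\ip gh\le-r\|h\|$ for all $z\in U$ and $g\in\partial p_i(z)$.
\end{itemize}
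For $i=0$ this holds because $\ip{z/\|z\|}h\le-\|h\|+2\kappa$. For $i\ge1$ we have $z+h\in\B_\kappa(m_{i+1})\subset\Omega_i$. By convexity, the wall contributes at most $b_i(z+h)-b_i(z)\le0$. The $Q$ term is minimized at $m_{i+1}$, so by the Hessian bounds it contributes at most $-\|h\|^2/2+2\kappa\|h\|\le-r\|h\|$.

Let $j$ be the largest index that is active somewhere in $U$.

\emph{Case 1: no other index is active in $U$.}
Then $j$ is active at $z^*$, so $j<M$. By (B), $z^*\notin\Omega_{j+1}$. Thus $h=m_{j+1}-z^*$ has norm at least $a/2$, and ($*$) applies.

\emph{Case 2: a smaller index is also active in $U$.}
By (A) and (B), $U$ contains a point with $D_j<2r$ and a point with $D_j>r$. Hence $r/2\le D_j\le3r$ on $U$. Take $h=m_j-z^*$, so that $a/2\le\|h\|\le103$. An index $i\ge1$ is active only where $100(i-1)-1\le z_0\le100i+2$. So only the indices $j$, $j-1$ and $0$ can be active in $U$.

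Index $j-1$ is covered by ($*$). For index $j$ we have $z+h\in\Omega_j$, so the wall contributes at most $-b_j(z)\le-15000$. The $Q$ term contributes at most $104\cdot103$. The total is below $-r\|h\|$.

It remains to treat index $0$ when $j\ge2$. Suppose it is active at $z\in U$. By (B), $z\notin\Omega_{j-1}$, so $\|z-c_{j-1}\|>1$. Since $D_j(z)\le3r$, we can write
\[
z=m_j+\theta(c_j-m_j)+y,\qquad\theta\in[0,1],\quad\|y\|\le a+\theta .
\]
Then $1<2a+102\theta$, which gives $z_0\ge100(j-1)+99\theta-a\ge100(j-1)+0.9$. On the other hand, $\|m_j\|\le100(j-1)+0.03$. By convexity,
\[
\ip{\nabla p_0(z)}h\le\|z+h\|-\|z\|\le\|m_j\|+\kappa-z_0\le-\tfrac12\le-r\|h\|. \qedhere
\]
\end{proof}

\subsection{The oracle and the hybrid argument}

Let $\Lambda\ge\max\{M,\sqrt k\}$. Define $X_i=\Lambda\varsigma e_l$, where $l$ is a uniform coordinate in the group of $v_i$, and $\varsigma\in\{\pm1\}$ has conditional mean $s^{(i)}_l\sqrt k/\Lambda$. Then $\E X_i=v_i$ and $\|X_i\|=\Lambda$. To sample $X_i$ coherently, prepare a uniform superposition over $l$ and a qubit in the state $\ket+$, and apply
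\begin{equation}\label{eq:rotation}
\cos\phi\,I+s^{(i)}_l\sin\phi\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\qquad\phi=\tfrac12\arcsin(\sqrt k/\Lambda)\le\sqrt k/\Lambda .
\end{equation}
The basis states $\ket0,\ket1$ encode $\varsigma=1,-1$.

The oracle $O^{(i)}$ for $f_i$ acts at $z$ as follows. Let $j$ be the smallest active index of $f_i$ at $z$. The oracle samples $X_{j+1}$ coherently, and adds the vector
\[
z-c_j+b_j'(z)-B(z-c_j)X_{j+1}
\]
to the gradient register, where $b_j'(z)$ is the least-norm subgradient. If $j=0$, it adds the least-norm subgradient of $p_0$ instead. This is an $O(\Lambda)$-bounded QSGO for $f_i$, with two further properties.
\begin{itemize}
\item[(C)] For $i\ge1$, $O^{(i)}$ agrees with $O^{(M)}$ outside $\bigcup_{j>i}Z_j$.
\item[(D)] $O^{(i)}$ depends only on $s^{(1)},\dots,s^{(i+1)}$. With the first $i$ of these fixed, it has the form $E_0+E(s^{(i+1)})$, where $E$ is linear, $\|E_0\|\le1$ and $\|E(s^{(i+1)})\|\le\phi$. The same holds for its inverse and controlled versions.
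\end{itemize}
Property (C) follows from (A). For (D), note that $v_{i+1}$ affects $f_i$ only on $\B_{1/2}(c_i)$. There, $i$ is the only active index by (B). So the active index never depends on $v_{i+1}$, which enters the oracle only through~\eqref{eq:rotation}.

\begin{lemma}\label{lem:stage}
There are constants $\alpha,\alpha'>0$ such that the following holds for all large enough $k$. Let $s=s^{(j)}$ be uniform. Let $\Phi_s$ be obtained from a fixed unit vector by fixed unitaries and at most $T=\lfloor\alpha\Lambda\sqrt k\rfloor$ unitaries of the form $E_0+E(s)$ in (D). Let $\Pi_s$ project onto the event that a given point register lies in $Z_j$. Then $\E\|\Pi_s\Phi_s\|\le e^{-\alpha'k}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, each fixed point lies in $Z_j$ with probability at most $e^{-\alpha_1k}$, where $\alpha_1=a^2/512$. Hence $\E\|\Pi_s\psi\|^2\le e^{-\alpha_1k}\|\psi\|^2$ for every fixed vector $\psi$.

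Let $\nu=\lceil2e\alpha k\rceil$. Choose $\alpha$ so small that, for large $k$, the number $\mathcal D$ of subsets of $[k]$ of size at most $\nu$ is at most $e^{\alpha_1k/2}$. Expand $\Phi_s$ by the number $m$ of factors $E(s)$. The terms with a given $m>\nu$ have total norm at most
\[
\binom Tm\phi^m\le(e\alpha k/m)^m\le2^{-m}.
\]
So $\Phi_s$ is within $2^{-\nu}$ of a polynomial $\widetilde\Phi_s=\sum_{|S|\le\nu}\psi_S\prod_{l\in S}s_l$, whose norm is at most $2$. By Cauchy--Schwarz and Parseval's identity,
\[
\E\|\Pi_s\widetilde\Phi_s\|^2\le\mathcal D\sum_S\E\|\Pi_s\psi_S\|^2\le4\mathcal De^{-\alpha_1k}\le4e^{-\alpha_1k/2}.
\]
Thus $\E\|\Pi_s\Phi_s\|\le2^{-\nu}+2e^{-\alpha_1k/4}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose all signs independently and uniformly. Consider an algorithm that makes $(M-1)T$ queries to $O^{(M)}$, with all measurements deferred. Split its queries into phases $i=1,\dots,M-1$ of $T$ queries each. In the \emph{hybrid run}, answer phase $i$ with $O^{(i)}$.

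By (D), the hybrid state at the start of phase $i$ depends only on $s^{(1)},\dots,s^{(i)}$. Fix $j>i$ and condition on all signs other than $s^{(j)}$. Lemma~\ref{lem:stage} applies at every moment of phase $i$, with $E=0$ if $j>i+1$. So the component of the state that queries a point of $Z_j$ has expected norm at most $e^{-\alpha'k}$. The same bound holds for the component of the final hybrid state whose output lies in $Z_M$.

Replace the hybrid queries by true queries one at a time, starting from the last. By (C), each replacement moves the final state by at most $2Me^{-\alpha'k}$ in expectation. Since $M\le\Lambda$ and $T\le\Lambda^2$, the true run outputs a point of $Z_M$ with probability at most
\[
(2M^2T+1)e^{-\alpha'k}\le3\Lambda^4e^{-\alpha'k}.
\]
This is below $2/3$ once $k$ is a large enough multiple of $\log\Lambda$. By Lemma~\ref{lem:geometry}, finding an $(r/8,r/2)$-stationary point then takes $\Omega(M\Lambda\sqrt k)$ queries.

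Finally, rescale to
\[
\tilde f(x)=\frac{16\epsilon\delta}{r^2}\,f\Big(\frac{rx}{8\delta}\Big).
\]
Its $(\delta,\epsilon)$-stationary points correspond to the $(r/8,r/2)$-stationary points of $f$. Its oracle is $O(\epsilon\Lambda)$-bounded, and $\tilde f(0)-\tilde f^*=O(\epsilon\delta M)$. For a small constant $c>0$, take
\[
\Lambda=\frac{cL}\epsilon,\qquad
M=\Big\lfloor\min\Big\{\frac{c\Delta}{\delta\epsilon},\Lambda\Big\}\Big\rfloor,\qquad
k=\Big\lfloor\min\Big\{\frac{d-1}2,\Lambda^2\Big\}\Big\rfloor .
\]
This is a valid instance of Problem~\ref{prob:main}. For large enough $C$, the hypotheses give $M\ge2$ and the required lower bound on $k$. Substituting into $\Omega(M\Lambda\sqrt k)$ proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:concl}

We showed that the quantum speedup for mean estimation carries over, up to logarithms, to stochastic optimization of arbitrary Lipschitz functions. The resulting dependence on $d$ and $\epsilon$ is optimal once the dimension is at least logarithmic, and the convex rate matches the lower bound of~\cite{SZ}.

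Three questions remain. First, our lower bound is tight in $\Delta$ and $\delta$ only when $\Delta=O(L\delta)$. Its hard function is also non-smooth, so it does not show that Corollary~\ref{cor:hessian} is optimal. Second, we do not know how far the second moment can be replaced by the variance in our upper bounds. Third, the energy argument needs a gradient field, and does not cover saddle-point problems or monotone variational inequalities.

\begin{thebibliography}{99}\small
\bibitem{BJY} A.~Belovs, S.~Jeffery, and D.~Yolcu, \emph{Taming quantum time complexity}, Quantum, 2024.
\bibitem{BY} A.~Belovs and D.~Yolcu, \emph{One-way ticket to Las Vegas and the quantum adversary}, arXiv:2301.02003.
\bibitem{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, \emph{Strengths and weaknesses of quantum computing}, SIAM J. Comput., 1997.
\bibitem{BM} S.~Bubeck and D.~Mikulincer, \emph{How to trap a gradient flow}, COLT, 2020.
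\bibitem{BS} M.~Bun and T.~Steinke, \emph{Concentrated differential privacy: simplifications, extensions, and lower bounds}, TCC, 2016.
\bibitem{CJJLLST} Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T. Lee, D.~Liu, A.~Sidford, and K.~Tian, \emph{ReSQueing parallel and private stochastic convex optimization}, FOCS, 2023.
\bibitem{CHW} S.~Chakrabarti, D.~Herman, J.~Watkins, E.~Fontana, B.~Augustino, J.~L. Kim, and M.~Pistoia, \emph{On speedups for convex optimization via quantum dynamics}, arXiv:2503.24332.
\bibitem{CSS} T.-H.~H. Chan, E.~Shi, and D.~Song, \emph{Private and continual release of statistics}, ACM TISSEC, 2011.
\bibitem{CGMSY} R.~Cleve, D.~Gottesman, M.~Mosca, R.~Somma, and D.~Yonge-Mallo, \emph{Efficient discrete-time simulations of continuous-time quantum query algorithms}, STOC, 2009.
\bibitem{CHJ} A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi, \emph{Near-optimal quantum algorithms for multivariate mean estimation}, STOC, 2022.
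\bibitem{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona, \emph{Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion}, ICML, 2023.
\bibitem{DKPR} S.~Duane, A.~Kennedy, B.~Pendleton, and D.~Roweth, \emph{Hybrid Monte Carlo}, Phys. Lett. B, 1987.
\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum, \emph{Differential privacy under continual observation}, STOC, 2010.
\bibitem{FGGS} E.~Farhi, J.~Goldstone, S.~Gutmann, and M.~Sipser, \emph{Bound on the number of functions that can be distinguished with $k$ quantum queries}, Phys. Rev. A, 1999.
\bibitem{FKT} V.~Feldman, T.~Koren, and K.~Talwar, \emph{Private stochastic convex optimization: optimal rates in linear time}, STOC, 2020.
\bibitem{GKNS} A.~Garg, R.~Kothari, P.~Netrapalli, and S.~Sherif, \emph{No quantum speedup over gradient descent for non-smooth convex optimization}, ITCS, 2021.
\bibitem{Gol} A.~Goldstein, \emph{Optimization of Lipschitz continuous functions}, Math. Program., 1977.
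\bibitem{Hor} A.~Horowitz, \emph{A generalized guided Monte Carlo algorithm}, Phys. Lett. B, 1991.
\bibitem{Jar} C.~Jarzynski, \emph{Nonequilibrium equality for free energy differences}, Phys. Rev. Lett., 1997.
\bibitem{Jor} S.~Jordan, \emph{Fast quantum algorithm for numerical gradient estimation}, Phys. Rev. Lett., 2005.
\bibitem{KMSTTX} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu, \emph{Practical and private (deep) learning without sampling or shuffling}, ICML, 2021.
\bibitem{Kor} G.~Kornowski, \emph{The complexity of finding stationary points in nonsmooth nonconvex optimization}, arXiv:2609.17780.
\bibitem{KO} R.~Kothari and R.~O'Donnell, \emph{Mean estimation when you have the source code; or, quantum Monte Carlo methods}, SODA, 2023.
\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~Reichardt, R.~\v{S}palek, and M.~Szegedy, \emph{Quantum query complexity of state conversion}, FOCS, 2011.
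\bibitem{LHLW} J.~Leng, E.~Hickman, J.~Li, and X.~Wu, \emph{Quantum Hamiltonian descent}, arXiv:2303.01471.
\bibitem{LGHL} C.~Liu, C.~Guan, J.~He, and J.~C.~S. Lui, \emph{Quantum algorithms for non-smooth non-convex optimization}, NeurIPS, 2024.
\bibitem{LLAZL} B.~Luo, C.~Liu, J.~Allcock, S.~Zhang, and J.~C.~S. Lui, \emph{Quantum speedups for stochastic optimization with heavy-tailed noise}, arXiv:2607.25492.
\bibitem{MOSZ} A.~Marsden, L.~O'Carroll, A.~Sidford, and C.~Zhang, \emph{Isotropic noise in stochastic and quantum convex optimization}, arXiv:2510.20745.
\bibitem{SZ} A.~Sidford and C.~Zhang, \emph{Quantum speedups for stochastic optimization}, NeurIPS, 2023.
\bibitem{Vav} S.~Vavasis, \emph{Black-box complexity of local minimization}, SIAM J. Optim., 1993.
\bibitem{ZL} C.~Zhang and T.~Li, \emph{Quantum lower bounds for finding stationary points of nonconvex functions}, arXiv:2212.03906.
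\bibitem{ZLJSJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie, \emph{Complexity of finding stationary points of nonconvex nonsmooth functions}, ICML, 2020.
\bibitem{ZC} Q.~Zhang and A.~Cutkosky, \emph{Random scaling and momentum for non-smooth non-convex optimization}, ICML, 2024.
\bibitem{ZTC} Q.~Zhang, H.~Tran, and A.~Cutkosky, \emph{Private zeroth-order nonsmooth nonconvex optimization}, ICLR, 2024.
\end{thebibliography}

\end{document}
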